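\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\LARGE\bf Coding Reduces the Age of Information in Two-User Broadcast Erasure Networks Exactly When the Channel Is Not Physically Degraded}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
We study the minimum expected weighted sum Age of Information (AoI) of a memoryless two-user broadcast packet erasure channel with feedback. A fresh one-slot packet is available for each user in every slot, the weights are positive, and all causal codes with zero-error decoding are allowed. Coding is shown to strictly outperform the best uncoded scheduling policy if and only if the channel is not physically degraded. The converse is a new lower bound that implies the bound of Chen and Saeedi Bidokhti, is exact for physically degraded channels, and is always within a factor $6/5$ of the optimum. For symmetric channels with equal weights, closed-form bounds determine the optimum within a factor $12/11$. If, in addition, the erasures are independent with probability $\epsilon$, the coding gain is $\epsilon^{1/\epsilon+O(1)}$ as $\epsilon\to0$.

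\begin{IEEEkeywords}
Age of Information, Network Coding, Feedback, Broadcast Packet Erasure Channels, Converse Bounds
\end{IEEEkeywords}

\section{Introduction}

A remote monitor is useful only if what it knows is recent. The Age of Information (AoI) \cite{kaul} quantifies this by the time elapsed since the newest decoded update was generated. When several monitors share an unreliable downlink, a slot spent on one of them lets the others grow stale, and it is natural to ask whether coding can ease this conflict.

Without coding, the problem is one of scheduling. Kadota et al.\ \cite{kadota} prove that serving the oldest user is optimal in symmetric networks and give a lower bound for general networks. On a single erasure link whose input alphabet matches the source alphabet, sending the newest packet uncoded is optimal \cite{najm}. On a two-user broadcast packet erasure channel (BPEC) with feedback, however, XORs of overheard packets can increase throughput, and they achieve capacity \cite{gt}.

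The work closest to ours is that of Chen and Saeedi Bidokhti \cite{cs}, who study the expected weighted sum AoI (EWSAoI) of the two-user BPEC. They introduce a class of policies with three actions (a fresh packet for either user, or an XOR) and derive a lower bound for all codes from the capacity region \cite[Thm.~1]{cs}. For symmetric channels and equal weights, \cite[Thm.~3]{cs} states that coded stationary randomized policies beat uncoded ones exactly when $1-2\epsilon+\epsilon_{12}<0$, where $\epsilon$ and $\epsilon_{12}$ are the individual and joint erasure probabilities. The left side is the probability that both users receive a packet, so no channel meets this condition. Thus that theorem leaves open whether coding ever improves on optimal scheduling in this model.

Later work bounds age--rate tradeoffs for more users and reports coding gains by simulation \cite{clws}, and designs adaptive codes for updates made of several symbols \cite{fy}. For noiseless MIMO broadcast, linear precoding reduces to symbol scheduling \cite{fgz}. We are not aware of an earlier proof, in the model of \cite{cs}, either that coding beats the optimal scheduler or that it cannot do so on degraded channels.

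In this work we decide, for every two-user BPEC and all positive weights, whether the best zero-error causal code beats the best scheduler. Our contributions are the following.
\begin{itemize}
\item We prove a lower bound for all such codes (Theorem~\ref{thm:lb}) that implies \cite[Thm.~1]{cs}. It is exact for physically degraded channels and always within a factor $6/5$ of the optimum. We also give a closed-form bound (Theorem~\ref{thm:closed}).
\item Coding strictly reduces the optimal EWSAoI if and only if $\epsilon_{12}<\min\{\epsilon_1,\epsilon_2\}$, and the three actions of \cite{cs} then suffice for a strict reduction (Theorem~\ref{thm:main}). This covers all independent channels with $0<\epsilon_1,\epsilon_2<1$.
\item For symmetric channels with equal weights, we bound the gain from both sides and find its exact exponential order when overhearing is rare (Theorem~\ref{thm:sym}).
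\end{itemize}

Our converse lets one receiver see both channel outputs, a device from capacity converses \cite{ozarow,gt}. The new step is to apply it to ages without passing through rates. An arbitrary code can split a slot between the users, and we show that on the resulting degraded channel splitting never pays.

Section~\ref{sec:model} gives the model and Section~\ref{sec:lb} the lower bounds. Section~\ref{sec:coded} presents the coded policy and the characterization of the gain. Section~\ref{sec:num} compares the bounds numerically. Longer proofs are in the appendices.

\section{System Model}\label{sec:model}

In each slot $k=1,2,\ldots$, a packet $W_i(k)$ with \emph{stamp} $k$ is generated for user $i\in\{1,2\}$. The packets are independent and uniform on $\{0,1\}^L$, where $L\ge1$ is arbitrary. The encoder sends $X(k)\in\{0,1\}^L$. User $i$ receives it if $Z_i(k)=1$ and sees an erasure otherwise. The pairs $Z(k)=(Z_1(k),Z_2(k))$ are iid, independent of the packets, and fed back after each slot. Let $\epsilon_i=\Pr(Z_i=0)<1$ and $\epsilon_{12}=\Pr(Z=(0,0))$, and put
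\begin{gather*}
p_i=1-\epsilon_i,\qquad r=1-\epsilon_{12},\\
a=\Pr(Z=(1,0))=r-p_2,\quad b=\Pr(Z=(0,1))=r-p_1,\quad c=\Pr(Z=(1,1))=p_1+p_2-r.
\end{gather*}
The channel is \emph{physically degraded} if $ab=0$, that is, if one user receives everything that the other does.

\subsection{Policies and Age}

A \emph{policy} chooses $X(k)$ as an arbitrary function of the packets generated so far and of the history $\F_k$, which consists of $Z(1),\ldots,Z(k-1)$ and an independent random seed. Nonlinear codes, packet splitting and unbounded memory are allowed. A policy is \emph{uncoded} if it uses $\F_k$ to choose between sending $W_1(k)$ and $W_2(k)$. In the lower bounds the users know the history. The policies we construct only need a header that names the packets in $X(k)$.

\begin{definition}
A receiver has \emph{decoded} a packet if, with the seed and the erasure pattern fixed, that packet is a function of what the receiver has received. The age of user $i$ is $h_i(k)=k-s$, where $s$ is the largest stamp such that user $i$ has decoded $W_i(s)$ before slot $k$, and $s=0$ if there is none.
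\end{definition}

Thus decoding is zero-error and $h(k)=(h_1(k),h_2(k))$ is determined by $\F_k$. If $Z_i(k)=0$, then $h_i(k+1)=h_i(k)+1$. Let $M_i(k)+1$ be the value of $h_i(k+1)$ if $Z_i(k)=1$; it is also determined by $\F_k$. For an uncoded policy, $M_i(k)=0$ when user $i$ is served and $M_i(k)=h_i(k)$ otherwise.

\subsection{The Expected Weighted Sum AoI}

Write $\av{f}=\frac1T\sum_{k=1}^T\E f(k)$, and let $o(1)$ refer to $T\to\infty$. For weights $\alpha_1,\alpha_2>0$, the EWSAoI of a policy $\pi$ is
\[
J^\pi=\limsup_{T\to\infty}\av{\alpha\cdot h}.
\]
We omit the factor $1/2$ used in \cite{cs}. Let $J^*$ be the infimum of $J^\pi$ over all policies, and $U$ the infimum over uncoded policies. Define
\[
J_0=\frac{\alpha_1}{p_1}+\frac{\alpha_2}{p_2},\qquad e_i=\av{h_i}-\frac1{p_i}.
\]
Here $J_0$ is the EWSAoI the users would have on two dedicated links, and $e_i$ is the \emph{excess age} of user $i$.

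Ages grow by at most one per slot, so $\sum_{k\le T}h_i(k)\ge(h_i(T+1)-1)^2/2$. Hence
\begin{equation}\label{eq:term}
J^\pi<\infty\quad\Longrightarrow\quad \E h_i(T+1)=O(\sqrt T).
\end{equation}
Summing $\E h_i(k+1)=\E h_i(k)+1-p_i\E[h_i(k)-M_i(k)]$ over $k$ gives
\begin{equation}\label{eq:excess}
e_i\le\av{M_i},\qquad\text{and}\qquad e_i=\av{M_i}-o(1)\ \text{ if }J^\pi<\infty.
\end{equation}

We also need the uncoded problem for other success probabilities $q_1,q_2\in(0,1]$. Denote its optimum by $U(q_1,q_2)$, so that $U=U(p_1,p_2)$, and let
\[
\bar U(q_1,q_2)=U(q_1,q_2)-\alpha_1/q_1-\alpha_2/q_2 .
\]
Write $\one=(1,1)$, and $\Delta_i$ for the forward difference in coordinate $i$.

\begin{lemma}\label{lem:v}
There are a function $v$ on $\{1,2,\ldots\}^2$ with $v(\one)=0$ and a constant $C$ such that
\begin{equation}\label{eq:bell}
U(q_1,q_2)+v(x)=\min\{Q_1(x),Q_2(x)\},
\end{equation}
where
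\begin{align*}
Q_1(x)&=\alpha\cdot x+q_1v(1,x_2+1)+(1-q_1)v(x+\one),\\
Q_2(x)&=\alpha\cdot x+q_2v(x_1+1,1)+(1-q_2)v(x+\one).
\end{align*}
Serving a minimizing user is an optimal uncoded policy. Moreover, $\alpha_i/q_i\le\Delta_iv\le C$ and
\begin{equation}\label{eq:mixed}
\Delta_1v(x_1,x_2)\le\Delta_1v(x_1,1)+\alpha_1/q_2 .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:v}.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

\subsection{Reduction to Uncoded Scheduling}

\begin{theorem}\label{thm:lb}
For every policy with finite EWSAoI and every pair of positive weights,
\[
\alpha_1e_1+\alpha_2e_2\ge\max\{\bar U(p_1,r),\bar U(r,p_2)\}-o(1).
\]
In particular,
\[
J^*\ge J_{\rm LB}:=J_0+\max\{\bar U(p_1,r),\bar U(r,p_2)\}.
\]
\end{theorem}

\begin{remark}
Theorem~\ref{thm:lb} implies \cite[Thm.~1]{cs}. Let $(\bar h_1,\bar h_2)$ be a limit point of $(\av{h_1},\av{h_2})$ and put $\rho_i=1/(2\bar h_i-1)$. By \cite[Thm.~6]{kadota},
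\[
U(q_1,q_2)\ge\tfrac12\Big(\sum_i\sqrt{\alpha_i/q_i}\Big)^2+\tfrac12\sum_i\alpha_i .
\]
Take $(q_1,q_2)=(p_1,r)$ or $(r,p_2)$ and apply Theorem~\ref{thm:lb} with weights $\rho_i^2/q_i$. This gives $\rho_1/q_1+\rho_2/q_2\le1$. The bound in \cite{cs} follows from these two inequalities and $\bar h_i=\frac1{2\rho_i}+\frac12$ by the Cauchy--Schwarz inequality.
\end{remark}

To prove the theorem, introduce a \emph{pooled receiver} that gets $X(k)$ whenever $Z_0(k):=\max\{Z_1(k),Z_2(k)\}=1$. The next lemma says that any code divides each slot between user 1 and the pooled receiver, and that shares of one half are the only fractions that matter. A related window condition for noiseless linear precoding appears in \cite[Thm.~3.1]{fgz}.

\begin{lemma}\label{lem:share}
For every policy there are shares $m_1(k),m_2(k)\in\{0,\frac12,1\}$, determined by $\F_k$ and summing to one, such that:
\begin{enumerate}
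\item if user 1 has decoded $W_1(s)$ by the end of slot $t$, then $\sum_{k=s}^tZ_1(k)m_1(k)\ge1$;
\item if the pooled receiver has decoded $W_2(s)$ by the end of slot $t$, then $\sum_{k=s}^tZ_0(k)m_2(k)\ge1$;
\item if $m_1(k)=0$, then user 1 decodes no new packet of its own in slot $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix the seed and the erasure pattern, and measure information in units of $L$ bits. Let $Y_1^k$ and $Y_0^k$ be what user 1 and the pooled receiver have received through slot $k$, and let $\mathbf W_1$ denote all packets of user 1. Put
\[
\mu(k)=I(\mathbf W_1;X(k)\mid Y_1^{k-1})\in[0,1].
\]
This depends only on $\F_k$. Since $Y_1^{k-1}$ is part of $Y_0^{k-1}$,
\[
H(X(k)\mid Y_0^{k-1},\mathbf W_1)\le H(X(k)\mid Y_1^{k-1},\mathbf W_1)\le1-\mu(k).
\]
Transmissions before slot $s$ do not involve packets with stamp $s$. Under the hypotheses of 1) and 2), respectively, the chain rule therefore gives
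\begin{align*}
1&=I(W_1(s);Y_1^t)\le\sum_{k=s}^tZ_1(k)\mu(k),\\
1&=I(W_2(s);Y_0^t\mid\mathbf W_1)\le\sum_{k=s}^tZ_0(k)(1-\mu(k)).
\end{align*}
Set $m_1(k)=\mu(k)$ if $\mu(k)\in\{0,1\}$ and $m_1(k)=\frac12$ otherwise, and set $m_2=1-m_1$. A sum of numbers in $[0,1]$ that is at least one contains a term equal to one or two positive terms. So both inequalities survive the rounding. Finally, $\mu(k)=0$ leaves the conditional entropy of every packet of user 1 unchanged, which proves 3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
By symmetry it suffices to treat $\bar U(p_1,r)$. Let $g(k)\le h_2(k)$ be the age of user 2's packets at the pooled receiver.

\emph{Step 1: splitting does not help.} Put $S_1=Z_1$ and $S_2=Z_0$. For $i=1,2$, define $x_i(k)\le y_i(k)$ by starting from $(1,1)$ and updating
\[
(x_i,y_i)\ \longrightarrow\ \begin{cases}(x_i+1,y_i+1)&\text{if }S_im_i=0,\\ (1,x_i+1)&\text{if }S_im_i=\frac12,\\ (1,1)&\text{if }S_im_i=1.\end{cases}
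\]
By induction, $k-y_i(k)$ is the largest $s$ with $\sum_{l=s}^{k-1}S_i(l)m_i(l)\ge1$, or $0$ if there is none. The same holds for $k-x_i(k)$ with threshold $\frac12$. Lemma~\ref{lem:share} thus gives $y_1\le h_1$ and $y_2\le g$.

Take $v$ from Lemma~\ref{lem:v} with $(q_1,q_2)=(p_1,r)$, and let
\[
\Phi=\tfrac12\big[v(y_1,x_2)+v(x_1,y_2)\big].
\]
For one slot, run two copies of the uncoded system from the states $(y_1,x_2)$ and $(x_1,y_2)$, both with success indicators $(S_1,S_2)$. If $m_i=1$, both copies serve user $i$. If $m_1=m_2=\frac12$, the first serves user 1 and the second serves user 2. Let $\Psi$ be the average of $v$ over their two next states. By \eqref{eq:bell},
\begin{equation}\label{eq:copies}
\E[\Psi\mid\F_k]\ge U(p_1,r)+\Phi(k)-\tfrac12\sum_i\alpha_i(x_i+y_i).
\end{equation}
The update rule shows that $\Psi=\Phi(k+1)$ if some $m_i=1$ or if $S_1=S_2$. As $S_1\le S_2$, the only other case is $m_1=m_2=\frac12$ with $(S_1,S_2)=(0,1)$. In that case, by \eqref{eq:mixed},
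\begin{align*}
2\big(\Psi-\Phi(k+1)\big)&=\big[v(y_1+1,x_2+1)-v(x_1+1,x_2+1)\big]-\big[v(y_1+1,1)-v(x_1+1,1)\big]\\
&\le\alpha_1(y_1-x_1)/r .
\end{align*}
This outcome has probability $b\le r$. Together with \eqref{eq:copies} and $x_2\le y_2$, this gives
\[
\E[\Phi(k+1)\mid\F_k]\ge U(p_1,r)+\Phi(k)-\alpha_1y_1-\alpha_2y_2 .
\]
Sum over $k$, and use $0\le\Phi\le C(h_1+h_2)$ and \eqref{eq:term}, to obtain
\begin{equation}\label{eq:pooled}
\alpha_1\av{h_1}+\alpha_2\av{g}\ge U(p_1,r)-o(1).
\end{equation}

\emph{Step 2: user 2 lags behind the pooled receiver.} Let $\delta(k)$ be the value of $g(k)+1-g(k+1)$ if $Z_0(k)=1$. It does not depend on which user receives $X(k)$, so it is determined by $\F_k$. From $\E g(k+1)=\E g(k)+1-r\E\delta(k)$ we get $\av{\delta}=1/r-o(1)$.

The lag $d=h_2-g\ge0$ is unchanged if $Z(k)=(0,0)$ and grows by $\delta(k)$ if $Z(k)=(1,0)$. Hence $\E d(k+1)\ge(1-p_2)\E d(k)+a\E\delta(k)$, and by \eqref{eq:term},
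\[
\av{h_2}-\av{g}\ge\frac{a}{rp_2}-o(1)=\frac1{p_2}-\frac1r-o(1).
\]
Multiplying by $\alpha_2$ and adding \eqref{eq:pooled} completes the proof.
\end{proof}

\subsection{A Closed-Form Bound}

\begin{theorem}\label{thm:closed}
Every policy with finite EWSAoI satisfies $p_2e_1+p_1e_2\ge1-ab/r^2-o(1)$. Consequently,
\[
J^*\ge J_0+\Big(1-\frac{ab}{r^2}\Big)\min\Big\{\frac{\alpha_1}{p_2},\frac{\alpha_2}{p_1}\Big\}.
\]
\end{theorem}

The proof follows each stamp separately. For $1\le s\le k$, call the pair $(i,s)$ \emph{pending} in slot $k$ if user $i$ has not yet decoded a packet of its own with stamp at least $s$. The slot \emph{serves} a pending pair if receiving $X(k)$ would let user $i$ decode such a packet, and \emph{misses} it otherwise. User $i$ has $h_i(k)$ pending pairs, of which $M_i(k)$ are missed. We charge $p_2$ for each missed pair of user 1 and $p_1$ for each missed pair of user 2. By \eqref{eq:excess}, the average charge per slot is $p_2e_1+p_1e_2+o(1)$.

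Stamp $s$ starts in \emph{phase} 0 in slot $s$. Its phase changes only after slots with $Z\ne(0,0)$, as follows:
\begin{itemize}
\item from phase 0 or 1 it goes to phase 1 if the slot serves $(1,s)$ and $Z=(0,1)$;
\item from phase 0 or 2 it goes to phase 2 if the slot serves $(2,s)$ and $Z=(1,0)$;
\item in every other case it becomes \emph{closed}, and it stays closed.
\end{itemize}

\begin{lemma}\label{lem:phase}
While $s$ is not closed, both $(1,s)$ and $(2,s)$ are pending. In phase 0 or 1, a slot that serves $(2,s)$ serves no pair of user 1. In phase 0 or 2, a slot that serves $(1,s)$ serves no pair of user 2.
\end{lemma}
\begin{proof}
Suppose $s$ is in phase 0 or 1 in slot $k$. User 1 has received nothing in slots $s,\ldots,k-1$, so $(1,s)$ is pending. Each slot $l$ in this range with $Z_0(l)=1$ served $(1,s)$. Part 1) of Lemma~\ref{lem:share}, applied to the pattern in which user 1 receives $X(l)$, gives $m_1(l)=1$ and so $m_2(l)=0$. By part 2), the pair $(2,s)$ is pending, and slot $k$ can serve it only if $m_2(k)=1$. Part 3) then applies. Exchanging the users gives the remaining claims.
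\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
Give phases $0,1,2$ the potentials
\[
\psi_0=1-ab/r^2,\qquad\psi_1=p_2/r,\qquad\psi_2=p_1/r,
\]
and give closed stamps potential zero. By Lemma~\ref{lem:phase}, no slot serves both pairs of a stamp that is not closed. In each case below, the charge for stamp $s$ is at least the expected decrease of its potential.
\begin{center}
\begin{tabular}{c|c|c|c}
phase&the slot serves&charge&expected decrease\\\hline
0&$(1,s)$&$p_1$&$r\psi_0-b\psi_1=p_1$\\
0&neither pair&$p_1+p_2$&$r\psi_0\le p_1+p_2$\\
1&$(1,s)$&$p_1$&$p_1\psi_1\le p_1$\\
1&not $(1,s)$&$\ge p_2$&$r\psi_1=p_2$
\end{tabular}
\end{center}
The other cases are symmetric. At most $h_1(T+1)$ stamps are not closed after slot $T$, so the expected total charge is at least $T\psi_0-\E h_1(T+1)$. Now \eqref{eq:term} gives the first claim. The second follows because $e_i\ge-o(1)$ by \eqref{eq:excess}.
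\end{proof}

\section{Coded Policies}\label{sec:coded}

\subsection{The Algorithm}

Preparing an XOR requires serving the two users in consecutive slots, which the optimal scheduler may not want to do. This is cheap when the scheduler is nearly indifferent between them, and the XOR is valuable when both ages are large. Our policy codes only when both conditions hold.

Label the users so that $\alpha_1p_1\ge\alpha_2p_2$. For $K\ge1$, define
\[
D(x)=\alpha_1p_1x_1-\alpha_2p_2x_2,\qquad \mathcal G_K=\{x:\ x_2\ge K,\ |D(x)|\le\sqrt{x_2}\}.
\]

\begin{definition}\label{def:policy}
An \emph{attempt} started in slot $k$ sends $W_1(k)$. If only user 2 receives it, the attempt next sends $W_2(k+1)$. If only user 1 receives that, it sends $W_1(k)\oplus W_2(k+1)$ in slot $k+2$. The attempt ends after this slot, or as soon as one of the two conditions fails. The policy $\pi_K$ starts an attempt whenever none is running and $h(k)\in\mathcal G_K$. Outside attempts it follows the optimal uncoded rule of Lemma~\ref{lem:v} for $(p_1,p_2)$, with a fixed tie-breaking rule.
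\end{definition}

This policy uses only the three actions of \cite{cs}.

\begin{lemma}\label{lem:strict}
If $ab>0$, then $J^{\pi_K}<U$ for all sufficiently large $K$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:strict}.
\end{proof}

\subsection{Age Analysis}

To compare $J_{\rm LB}$ with $U$, we bound the effect of improving one link.

\begin{lemma}\label{lem:scale}
We have $\bar U(p_1,r)\ge(p_2/r)(U-J_0)$ and $\bar U(r,p_2)\ge(p_1/r)(U-J_0)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:scale}.
\end{proof}

\begin{theorem}\label{thm:main}
For every two-user BPEC, all positive weights and every packet length,
\begin{equation}\label{eq:main}
\frac56\,U\ \le\ J_0+\frac{\max\{p_1,p_2\}}{r}\,(U-J_0)\ \le\ J_{\rm LB}\ \le\ J^*\ \le\ U .
\end{equation}
If the channel is physically degraded, then $J_{\rm LB}=J^*=U$. Otherwise, that is, if $\epsilon_{12}<\min\{\epsilon_1,\epsilon_2\}$, then $J^*<U$, and a three-action policy achieves an EWSAoI below $U$.
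\end{theorem}
\begin{proof}
The second and third inequalities are Lemma~\ref{lem:scale} and Theorem~\ref{thm:lb}, and the fourth is trivial. If $ab=0$, then $\max\{p_1,p_2\}=r$, so these three are equalities. If $ab>0$, apply Lemma~\ref{lem:strict}.

For the first inequality, relabel the users so that $p_1\le p_2$, and put $z=\sqrt{p_1/p_2}$. Consider the following uncoded policy. After a delivery to user 1, switch to user 2. After a delivery to user 2, switch to user 1 with probability $z^3$. Otherwise do not switch.

The runs of service to users 1 and 2 are geometric with means $1/p_1$ and $1/(zp_1)$. They occupy fractions $z/(1+z)$ and $1/(1+z)$ of the time. In the $j$th slot of a run, the unserved user has age $j$. By \eqref{eq:excess},
\[
e_1\to\frac1{1+z}\cdot\frac1{zp_1},\qquad e_2\to\frac z{1+z}\cdot\frac1{p_1}=\frac1{(z+z^2)p_2}.
\]
Thus $U-J_0\le J_0/(z+z^2)$, or equivalently $U-J_0\le U/(1+z+z^2)$. Also $r\le p_1+p_2$ gives $1-p_2/r\le z^2/(1+z^2)$. Therefore
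\[
\Big(1-\frac{p_2}r\Big)(U-J_0)\le\frac{U}{(z+z^{-1})(z+1+z^{-1})}\le\frac U6 .\qedhere
\]
\end{proof}

\begin{remark}
The capacity region is given by $R_1/p_1+R_2/r\le1$ and $R_1/r+R_2/p_2\le1$ \cite{gt}. It exceeds the time-sharing region exactly when $ab>0$. In this model, coding therefore helps age on exactly the channels on which it helps throughput.
\end{remark}

\subsection{Symmetric BPECs}

We now quantify the gain in the setting of \cite[Thm.~3]{cs}.

\begin{theorem}\label{thm:sym}
Let $\epsilon_1=\epsilon_2=\epsilon$, $p=1-\epsilon$, $\alpha_1=\alpha_2=\frac12$ and $a=\epsilon-\epsilon_{12}>0$. Then $U=3/(2p)$ and $J^*=(3-\eta)/(2p)$, where
\begin{equation}\label{eq:eta}
\frac{pa^2}{2}\,\epsilon^{\,p/a+3/p}\ \le\ \eta\ \le\ \min\Big\{\frac{a^2}{r^2},\ \frac{ra}{p^2}\,\epsilon^{\lfloor p/a\rfloor}\Big\}.
\end{equation}
In particular:
\begin{enumerate}
\item $\frac{11}{12}U\le J^*<U$;
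\item for fixed $\epsilon$, we have $a\ln(1/\eta)\to p\ln(1/\epsilon)$ as $a\to0$;
\item for independent erasures, $\eta=\epsilon^{1/\epsilon+O(1)}$ as $\epsilon\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sym}.
\end{proof}

\section{Numerical Results and Discussion}\label{sec:num}

The table evaluates the closed-form bounds, rounded to three decimals, for independent symmetric channels with $\alpha_1=\alpha_2=\frac12$. In our normalization the bound of \cite[Thm.~1]{cs} is $\frac12(1/p+1/r+1)$.
\begin{center}
\begin{tabular}{l|cccc}
$\epsilon$&0.1&0.3&0.5&0.9\\\hline
Lower bound of \cite{cs}&1.561&1.764&2.167&8.132\\
Lower bound of Theorem~\ref{thm:sym}&1.667&2.135&2.889&13.878\\
Optimal uncoded EWSAoI $U$&1.667&2.143&3.000&15.000
\end{tabular}
\end{center}
As $\epsilon\to1$, the ratio of the two lower bounds tends to $11/6$. At $\epsilon=0.1$, the gain $U-J^*$ is positive but less than $10^{-11}$, far too small to observe in a simulation.

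For channels that are not physically degraded, we have not determined $J^*$ exactly, and we do not claim that the factors $6/5$ and $12/11$ are sharp. Whether three-action policies attain $J^*$ remains open, as does the extension of the lower bounds to decoding with a small error probability.

\appendices

\section{Proof of Lemma~\ref{lem:v}}\label{app:v}

We use the standard vanishing discount method \cite{sennott}. Let $V(x)$ be the optimal $\beta$-discounted cost of the uncoded system with initial ages $x$. It is finite and satisfies the discounted Bellman equation.

A schedule, viewed as a map from past successes and failures to the next user, can be run from any initial ages. Its cost is affine in $x$. The slope in $x_i$ is $\alpha_i\E\sum_{k\le\tau_i}\beta^{k-1}$, where $\tau_i$ is the slot of the first delivery to user $i$, and $\Pr(\tau_i\ge k)\ge(1-q_i)^{k-1}$. As an infimum of such functions, $V$ is concave in each coordinate and
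\begin{equation}\label{eq:slopes}
\frac{\alpha_i}{1-\beta(1-q_i)}\le\Delta_iV\le\frac{\alpha_i}{1-\beta}.
\end{equation}

Fix $y\ge1$, and let $u=\Delta_1V(y,1)$ and $S=\sup\{\Delta_1V(x):x_1\ge y\}<\infty$. By concavity, $\Delta_1V(x_1+1,1)\le u$ for $x_1\ge y$. Using at $x+(1,0)$ the action that is optimal at $x$, we get
\[
S\le\max\{\alpha_1+\beta(1-q_1)S,\ \alpha_1+q_2u+(1-q_2)S\}.
\]
The first alternative gives $S\le u$ by \eqref{eq:slopes}, and the second gives $S\le u+\alpha_1/q_2$. So \eqref{eq:mixed} holds for $V$. With $y=1$ we also get $\Delta_1V\le\Delta_1V(\one)+\alpha_1/q_2$ everywhere, and symmetrically for $\Delta_2V$.

Next, suppose users are chosen by fair coin flips. From any state, each of $(1,2)$ and $(2,1)$ is then reached in two slots with probability at least $q_1q_2/4$. Put $V_{\min}=\min\{V(1,2),V(2,1)\}$. Using coin flips until the better of these two states is reached, or using them forever, gives
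\[
V(x)\le C_1(x_1+x_2)+V_{\min},\qquad(1-\beta)V_{\min}\le C_1,
\]
with $C_1$ independent of $\beta$. Every successor of $\one$ dominates $(1,2)$ or $(2,1)$, so $V(\one)\ge\beta V_{\min}$. Hence $0\le V(x)-V(\one)\le2C_1(x_1+x_2)$. By the previous paragraph, $\Delta_iV$ is then bounded uniformly in $x$ and $\beta$.

Along a sequence $\beta\uparrow1$, $V-V(\one)$ converges pointwise to some $v$, and $(1-\beta)V(\one)$ converges to some $\lambda$. The stated bounds on $v$ pass to the limit, and so does the Bellman equation, which becomes \eqref{eq:bell} with $\lambda$ in place of $U(q_1,q_2)$. Summing it along a trajectory gives
\[
\av{\alpha\cdot h}\ge\lambda-\E v(h(T+1))/T
\]
for every uncoded policy, with equality for a minimizing rule. Since $v\ge0$, that rule has EWSAoI at most $\lambda$. By \eqref{eq:term}, no uncoded policy does better. Thus $\lambda=U(q_1,q_2)$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:strict}}\label{app:strict}

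Take $v$ from Lemma~\ref{lem:v} for $(p_1,p_2)$. All $O(\cdot)$ terms below are uniform in the state. Define the \emph{loss} of slot $k$ as
\[
\alpha\cdot h(k)+\E[v(h(k+1))\mid\F_k]-v(h(k))-U.
\]
Sending a fresh packet to user $i$ in state $x$ has loss $\ell_i(x)=Q_i(x)-v(x)-U$, and $\min\{\ell_1,\ell_2\}=0$.

\emph{Loss of the uncoded actions.} Since $v$ has bounded increments,
\begin{align*}
\ell_1(x)&=\alpha\cdot x-p_1[v(x)-v(1,x_2)]+O(1),\\
\ell_2(x)&=\alpha\cdot x-p_2[v(x)-v(x_1,1)]+O(1).
\end{align*}
For $x_2=1$ and large $x_1$, this gives $\ell_2>0$ and hence $\ell_1=0$. Therefore $v(x_1,1)=\alpha_1x_1/p_1+O(1)$, and likewise $v(1,x_2)=\alpha_2x_2/p_2+O(1)$. Substituting these back, we find
\[
p_1\ell_2(x)-p_2\ell_1(x)=D(x)+O(1).
\]
It follows that $\ell_1(x)+\ell_2(x)=O(1+|D(x)|)$, and that the uncoded rule serves user 1 whenever $D(x)$ is large enough.

\emph{Loss of an attempt.} Let an attempt start at $x\in\mathcal G_K$. Each of its uncoded slots has loss $O(\sqrt{x_2})$. With probability $ab$ it sends the XOR, in state $y=x+(2,2)$. Receiving the XOR resets user 1 to age 3 and user 2 to age 2. The loss of that slot is
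\begin{align*}
&\alpha\cdot y+a\,v(1,y_2)+b\,v(y_1,1)+c\,v(\one)-r\,v(y)+O(1)\\
&\qquad=\ell_1(y)-b[v(y)-v(y_1,1)]-c[v(1,y_2)-v(\one)]+O(1)\\
&\qquad\le-\alpha_2x_2+O(\sqrt{x_2}),
\end{align*}
where we used $\Delta_2v\ge\alpha_2/p_2$ and $b+c=p_2$. The expected loss of the attempt is thus at most $-ab\,\alpha_2x_2+O(\sqrt{x_2})$. This is at most $-1$ once $K$ is large.

Slots outside attempts have loss zero. Let $A_T$ be the number of attempts started by slot $T-2$. A later attempt contributes $O(\sqrt T)$ by slot $T$, because $x_2\le T$. Summing the losses gives
\begin{equation}\label{eq:attempts}
\av{\alpha\cdot h}\le U-\E A_T/T+o(1).
\end{equation}

\emph{Frequency of attempts.} We claim that the uncoded rule can reach $\mathcal G_K$ from every state. Each transmission fails with probability at least $\min\{a,b\}>0$. A failure adds one to both ages and adds $\kappa=\alpha_1p_1-\alpha_2p_2\ge0$ to $D$.

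If $\kappa=0$, a long run of failures enters $\mathcal G_K$. If $\kappa>0$, a long run makes $D$ so large that user 1 is served. A success then leads to a state $(1,H)$, where $H$ is as large as we wish and $D<0$. Further failures bring $D$ into $[0,\kappa)$ while $x_2\ge H$. This proves the claim.

The set $\mathcal B=\{x:\alpha\cdot x\le2U\}$ is finite. So there are $n$ and $\gamma>0$ such that, whenever $h(k)\in\mathcal B$, some attempt starts in $[k-2,k+n]$ with conditional probability at least $\gamma$. By \eqref{eq:attempts} and Markov's inequality, the expected number of slots $k\le T$ with $h(k)\in\mathcal B$ is at least $T/2-o(T)$. Hence $(n+3)\E A_T\ge\gamma T/2-o(T)$, and \eqref{eq:attempts} gives $J^{\pi_K}<U$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:scale}}\label{app:scale}

By symmetry we prove only the first inequality. Let $\theta=p_2/r$ and $(q_1,q_2)=(p_1,r)$. The encoder simulates the optimal uncoded rule for $(q_1,q_2)$ at a slower speed on the real channel.

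In each real slot it serves the user $i$ prescribed by the simulated state. Using the feedback and the seed, it then labels the slot a success, a failure or a pause, with probabilities $\theta q_i$, $\theta(1-q_i)$ and $1-\theta$. Because $\theta q_i\le p_i$, this can be done so that only real deliveries are labeled successes. The simulation advances by one step after each slot that is not a pause. The durations of the steps are therefore iid geometric with mean $1/\theta$, and independent of the simulated trajectory.

Suppose user $i$ has simulated age $x_i$ in some step. Its real age in the $j$th slot of that step is at most $j$ plus the total duration of the previous $x_i-1$ steps. A duration $G$ satisfies $\E[G(G+1)/2]=1/\theta^2$. So, given the simulated trajectory, the expected sum of the real ages over the step is at most
\[
1/\theta^2+(x_i-1)/\theta^2=x_i/\theta^2 .
\]
Apply this to the unserved user in each step. By \eqref{eq:excess}, the average of $\alpha_1M_1+\alpha_2M_2$ per step in the simulated system tends to $\bar U(p_1,r)$.

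Fix $\theta'>\theta$. Except with exponentially small probability, the first $T$ real slots lie in the first $\lceil\theta'T\rceil$ steps. The exceptional event is negligible because real ages are at most $T$. Applying \eqref{eq:excess} to the real system gives
\[
U-J_0\le(\theta'/\theta^2)\,\bar U(p_1,r).
\]
Let $\theta'\downarrow\theta$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:sym}}\label{app:sym}

Here $a=b\le\min\{p,\epsilon\}$, $r=p+a$, and each missed pair is charged $p$. For any policy,
\begin{equation}\label{eq:symJ}
\av{\alpha\cdot h}=\frac{3-[1-p(e_1+e_2)]}{2p}.
\end{equation}
Items 1)--3) follow from \eqref{eq:eta}, since $a/r\le\frac12$ and since $a=p\epsilon$ for independent erasures. The bound $\eta\le a^2/r^2$ is Theorem~\ref{thm:closed}. It remains to prove the other two bounds and to compute $U$.

\subsection{The Exponential Upper Bound on $\eta$}

Suppose first that $a^2>p^3$. Then $p^3<(1-p)^2$, so $p<0.64$. By Bernoulli's inequality,
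\[
\epsilon^{\lfloor p/a\rfloor}\ge1-p^2/a>1-\sqrt p>\tfrac15>\tfrac4{27}\ge ap^2/r^3 ,
\]
and the claim follows from $\eta\le a^2/r^2$. From now on assume $a^2\le p^3$, and fix a policy with finite EWSAoI.

Divide time into consecutive \emph{epochs}, the first of which starts in slot 1. An epoch that starts in slot $s$ ends with the slot that closes stamp $s$, and its phase is that of $s$. Let $n=n(k)$ be the position of slot $k$ in its epoch. Let $\chi=\chi(k)\ge p$ be the probability, given $\F_k$, that slot $k$ ends the epoch.

We have $\E n(k+1)=\E n(k)+1-\E[n\chi]$ and $n\le h_1$, so $\av{n\chi}=1-o(1)$. The \emph{saving} $\zeta=n\chi-p(M_1+M_2)$ therefore satisfies
\begin{equation}\label{eq:saving}
\av{\zeta}=1-p(e_1+e_2)+o(1).
\end{equation}

Consider an epoch with $s>1$. By Lemma~\ref{lem:phase}, slot $s-1$ did not serve both $(1,s-1)$ and $(2,s-1)$. Name the users so that $(1,s-1)$ is pending in slot $s$. This pair stays pending during phases 0 and 1. Also, a slot that misses $(i,s)$ misses all $n$ pairs $(i,s),\ldots,(i,k)$. Lemma~\ref{lem:phase} now gives the following bounds.
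\begin{center}
\begin{tabular}{c|c|c|c|c}
phase&the slot serves&$\chi$&$M_1+M_2$ is at least&$\zeta$ is at most\\\hline
any&neither pair&$r$&$2n$&$0$\\
0 or 1&$(1,s)$&$p$&$n$&$0$\\
0&$(2,s)$&$p$&$n+1$&$-p$\\
1&$(2,s)$&$r$&$n+1$&$an-p$\\
2&$(2,s)$&$p$&$n$&$0$\\
2&$(1,s)$&$r$&$n$&$an$
\end{tabular}
\end{center}

In phase 2 we always have $\zeta\le(a/r)n\chi$. If phase 2 is entered after position $n$, the expected length of the epoch is at most $n+1/p$. The expected saving in phase 2, up to any horizon, is then at most
\[
\frac ar\Big(n+\frac1p\Big)=\frac ar\,n+\frac pr\cdot\frac a{p^2}\le\max\Big\{n,\frac a{p^2}\Big\}.
\]
Phase 2 is entered only from the third row of the table, and then with probability $a$. Credit its expected saving to that slot. The total for the slot becomes at most $-p+\max\{an,a^2/p^2\}$, which is at most $(an-p)^+$ because $a^2\le p^3$.

Thus every slot in phase 0 or 1 accounts for at most $(an-p)^+$. Position $n$ is reached with probability at most $\epsilon^{n-1}$. So the expected saving of the epoch, up to any horizon, is at most
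\[
\sum_{n\ge1}\epsilon^{n-1}(an-p)^+\le a\sum_{j\ge1}j\,\epsilon^{\lfloor p/a\rfloor+j-1}=\frac a{p^2}\,\epsilon^{\lfloor p/a\rfloor}.
\]
The first epoch contributes $O(1)$. Each later epoch follows a slot with $Z\ne(0,0)$, so at most $rT$ of them start by slot $T$ in expectation. With \eqref{eq:symJ} and \eqref{eq:saving}, this proves the bound.

\subsection{The Lower Bound on $\eta$}

Let $y=\min\{h_1,h_2\}$ and
\[
\xi(k)=\E[y(k)+1-y(k+1)\mid\F_k]-p\big(M_1(k)+M_2(k)\big).
\]
For a policy with finite EWSAoI, $\av{\xi}=1-p(e_1+e_2)+o(1)$. A fresh packet for the older user has $\xi=0$, and one for the younger user has $\xi=-p|h_1-h_2|$. By \eqref{eq:symJ}, $U=3/(2p)$, attained by serving the older user, in agreement with \cite[Thm.~5]{kadota}.

Let $N=\lceil p/a+3/p\rceil$, and serve the older user with the following exception. A \emph{trigger} occurs in a slot in which the ages are $N+1$ and $N$ and the packet sent to the older user reaches only the younger one. In the next slot, send a fresh packet to the younger user. If it reaches only the older user, repeat the XOR of the two overheard packets until some user receives it. Then resume serving the older user. After any history, both users get fresh packets within three slots with probability at least $p^3$, so the EWSAoI is finite.

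The slot after a trigger has $\xi=-p$. The $j$th XOR slot misses $j+1$ pairs of the older user and $j$ pairs of the younger user. In that slot, $y(k)+1-y(k+1)$ equals $N+1$ if the younger user receives the XOR, and $N$ if only the older user does. Hence
\[
\xi=p(N+1)+aN-p(2j+1)=rN-2pj.
\]
The expected sum of $\xi$ due to one trigger is therefore
\[
-p+a\sum_{j\ge1}(1-r)^{j-1}(rN-2pj)=-p+a\Big(N-\frac{2p}{r^2}\Big)\ge\frac ap .
\]

Let $f$ be the expected number of triggers per slot up to time $T$. Each trigger causes $1+a/r\le2$ exceptional slots on average. Starting from any other slot, a trigger is produced by two successes, then $N-1$ failures, then one reception by the younger user only. Thus
\[
f\ge(1-2f)\,p^2a\,\epsilon^{N-1}-o(1).
\]
Since $p^2a\le p^2(1-p)\le\frac14$, we get $f\ge\frac12p^2a\,\epsilon^{N-1}$ for large $T$. The horizon cuts off at most one exception, which changes the expected sum of $\xi$ by $O(1)$. Consequently
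\[
\eta\ge\frac ap\cdot\frac12p^2a\,\epsilon^{N-1}\ge\frac{pa^2}2\,\epsilon^{\,p/a+3/p}.
\]
This completes the proof. \hfill$\square$

\end{document}
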